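# The Price of an Echo: Exact Privacy Amplification for Personalized Randomizers in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized private federated learning, each user perturbs a gradient with her own budget, and a shuffler hides who sent which report. Liu et al. (2023) gave an upper bound on the resulting central privacy for their framework APES. We determine this privacy level up to a factor $1+o(1)$. The answer is an optimization over one function on the message space, in which the worst input is chosen separately for each user. It holds uniformly over budgets up to $\ln n-O(\ln\ln n)$, and from inverse-polynomial $\delta$ down to arbitrarily small $\delta$. It extends to general user-specific randomizers with bounded neighbor divergence. For APES we also give a closed-form bound with small constants, and a lower bound of the same order. The lower bound shows that the original theorem fails when one budget is much larger than the rest.

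## 1 Introduction

Federated learning has to serve users who disagree about how much privacy they need. In APES (Liu et al. 2023), user $i$ applies the Clip-Laplace mechanism with budget $\epsilon_i$ to each gradient coordinate, and the reports are shuffled coordinate by coordinate. The main theorem of that paper bounds the central privacy of one coordinate by adapting the clone argument of Feldman, McMillan, and Talwar (2021).

Two later papers refine the personalized bound. Chen, Cao, and Ge (2024) use a Gaussian approximation with additive error $O(n^{-1/2})$. Liu et al. (2024) estimate clone probabilities through hypothesis tests. Neither gives a matching lower bound.

More is known when all users share one randomizer. The privacy blanket of Balle et al. (2019) gives the best decomposition-based bound (Su, Cheng, and Wang 2025). Takagi and Liew (2026) find its asymptotics for central budgets of order at most $\sqrt{\ln n/n}$. Their upper and lower bounds meet only under a structural condition, which Laplace noise fails. Shvets (2026) obtains the exact constant at scale $n^{-1/2}$ for a given pair of binary datasets and a finite output alphabet.

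| Work | Personalized | Range | Sharpness |
|---|---|---|---|
| Liu et al. 2023, 2024; Chen et al. 2024 | Yes | Varies | Upper bounds only |
| Takagi and Liew 2026 | No | $\epsilon^c=O(\sqrt{\ln n/n})$ | Gap in general |
| Shvets 2026 | No | $\epsilon^c=O(n^{-1/2})$ | Exact for a given pair |
| This work (for APES) | Yes | Every $\delta\le\epsilon_1/n$ | $1+o(1)$, worst case |

*Table 1: Comparison with earlier analyses.*

Clone and blanket arguments count only part of each user's randomness. We use a small sample of blanket messages as a probe, and through it we account for all of that randomness. Our contributions are the following.

(i) We prove matching upper and lower bounds on each user's central privacy, over all datasets and all tests (Theorem 1). The range includes exponentially small $\delta$, where normal approximation does not apply.

(ii) We introduce a swapping identity that reduces an arbitrary test on non-identically distributed reports to reweightings common to all users (Lemma 4).

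(iii) For APES we give a closed-form bound of optimal order, which corrects the dependence on the largest budget (Theorem 2).

## 2 Preliminaries

This section fixes the privacy model and records three facts about reweighted distributions.

### 2.1 Central and Local Differential Privacy

There are $n\ge3$ users. User $i$ holds $g_i$ and independently sends $Z_i\sim M_i(g_i)$, a point of a standard Borel space $\mathcal Z$. The randomizers $M_i$ are fixed and may differ.

In APES, after rescaling $[-C,C]$ to $[0,1]$, the law $M_i(g)$ has density proportional to $e^{-\epsilon_i|z-g|}$ on $[0,1]$. Here $g\in[0,1]$, and $\epsilon_i>0$ is the local budget. We write $\epsilon_{\max}=\max_i\epsilon_i$.

### 2.2 Shuffle-based Privacy

The analyzer sees the multiset of messages. A *test* is therefore a measurable symmetric function $F:\mathcal Z^n\to[0,1]$.

We study an arbitrary user, labeled 1, and write $P_g=M_1(g)$. Given a test and inputs $g_2,\dots,g_n$, let $f(g)$ be the expectation of $F$ when $g_1=g$.

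**Definition 1 (Central Privacy).** $\epsilon^c(\delta)$ is the infimum of all $\epsilon\ge0$ such that $f(g)\le e^\epsilon f(g')+\delta$ for all tests and all $g,g',g_2,\dots,g_n$.

The guarantee of the whole protocol is the maximum of this quantity over the users.

### 2.3 Privacy Tools

A *tilt* is a measurable function $a:\mathcal Z\to(0,\infty)$ bounded away from $0$ and $\infty$. For a finite measure $Q$, write $Q(a)=\int a\,dQ$ and
$$\operatorname{Ent}_Q(a)=\min_{s>0}Q\big(a\ln(a/s)-a+s\big),\qquad c_Q(a)=\frac{\operatorname{Ent}_Q(a)}{Q(a)}.$$
Rescaling $Q$ or $a$ does not change $c_Q(a)$. If $Q$ is a probability measure, then $c_Q(a)=\mathrm{KL}(Q^a\|Q)$, where $Q^a=aQ/Q(a)$.

**Lemma 1 (Tilts).** Let $Q$ be a probability measure and $a$ a tilt.

(a) If $uQ\le Q'\le u'Q$, then $\operatorname{Ent}_{Q'}(a)\le u'\operatorname{Ent}_Q(a)$ and $c_{Q'}(a)\ge(u/u')c_Q(a)$.

(b) For every constant $y\ge0$, $c_Q(a+y)\le c_Q(a)\,Q(a)/(Q(a)+y)$.

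(c) If $\phi>0$ is nondecreasing and $\phi(w)/w$ is nonincreasing, then $c_Q(\phi(a))\le c_Q(a)$.

These facts are standard, and (c) is a form of Fellman's (1976) theorem on Lorenz curves. Proofs are in the Appendix.

## 3 Proposed Methods

We first define the quantity that governs amplification, and then the class of randomizers that we treat.

### 3.1 Echo Cost

Reweighting messages by $a$ helps an adversary when $P_g(a)$ and $P_{g'}(a)$ differ. Since messages are anonymous, the same reweighting falls on every other user, and each of them adds a cost in relative entropy.

**Definition 2 (Echo Cost and Echo Curve).**
$$I(a)=\sum_{i=2}^n\inf_{g}\mathrm{KL}\big(M_i(g)^a\,\|\,M_i(g)\big),\qquad
G(t)=\sup_{I(a)\le t}\ \sup_{g,g'}\Big(1-\frac{P_{g'}(a)}{P_g(a)}\Big).$$

The definition involves only distributions of single messages. No permutation or joint choice of dataset appears in it.

### 3.2 Regular Randomizers

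**Definition 3 (Regularity).** Let $\kappa\ge2$. The randomizers are *$\kappa$-regular* if there are a probability measure $\rho$, numbers $\gamma_i\in[0,1]$ and $\omega>0$ for which the following hold, with $N=\sum_{i\ge2}\gamma_i$.

- **(R1)** Every $M_i(g)$ has a $\rho$-density with values in $[\gamma_i,\kappa]$.
- **(R2)** $\rho(a)\le\kappa\sup_gP_g(a)$ for every bounded $a\ge0$.
- **(R3)** The densities $p_g$ of user 1 satisfy $|p_g-p_{g'}|\le\omega$ for all $g,g'$. Moreover, some set $B$ and some pair $g,g'$ satisfy
$$P_g(B)-P_{g'}(B)\ge\omega/\kappa,\qquad \sum_{i\ge2}\inf_{g_i}M_i(g_i)(B)\le\kappa N.$$

Bounded neighbor divergence implies regularity. Suppose all output laws have pairwise density ratios at most $\kappa_0$, and two laws of user 1 are at total variation distance $d>0$. Take $\rho$ to be any $P_g$, and set $\gamma_i=1/\kappa_0$, $\omega=\kappa_0$ and $\kappa=\max(2,\kappa_0/d)$.

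For Clip-Laplace, $\kappa$ grows only linearly in the largest budget.

**Lemma 2 (Clip-Laplace).** Let $\rho$ be uniform on $[0,1]$ and $\gamma_i=\epsilon_i/(e^{\epsilon_i}-1)$. In APES, every density of user $i$ takes values in $[\gamma_i,\gamma_i+\epsilon_i]$. The randomizers are $\kappa$-regular with $\kappa=12(1+\epsilon_{\max})$ and $\omega=\epsilon_1$.

The proof is in the Appendix.

## 4 Privacy Analysis

We recall the earlier bound, state our results, and then give the amplification argument.

### 4.1 Baseline Results

Put
$$N_E=\frac1n\sum_{i\ge2}\sum_{j=1}^n\frac{\epsilon_i}{\epsilon_j}\cdot\frac{1-e^{-\epsilon_j}}{1-e^{-\epsilon_i}}\,e^{-\max(\epsilon_i,\epsilon_j)}.$$
Theorem 4 of Liu et al. (2023) asserts that, if $N_E\ge16\ln(4/\delta_s)$ and $\delta=\tanh(\epsilon_{\max}/2)\,\delta_s$, then
$$e^{\epsilon^c(\delta)}-1\le\tanh\frac{\epsilon_{\max}}2\left(8\sqrt{\frac{\ln(4/\delta_s)}{N_E}}+\frac8{N_E}\right).\tag{1}$$

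### 4.2 Main Results

**Theorem 1 (Exact Central Bound).** Let the randomizers be $\kappa$-regular. For $0<\eta<1$ and $\delta>0$, put $\beta=\eta/(300\kappa^3)$ and $t=\ln(G(1)/\delta)$. If
$$N\ge\beta^{-14}\ln n\qquad\text{and}\qquad t\ge\big(300\,\eta^{-1}\ln(1/\beta)\big)^2,$$
then
$$(1-\eta)\,G(t)\ \le\ 1-e^{-\epsilon^c(\delta)}\ \le\ (1+\eta)\,G(t).$$

*Discussion.* There is no upper limit on $t$, and nothing depends on the size of the input or message space. When $\epsilon^c$ stays bounded, the theorem determines $\epsilon^c$ itself to relative error $O(\eta)$. The numerical constants are large, so the theorem is mainly of asymptotic use.

**Corollary 1 (APES).** As $n\to\infty$, APES satisfies
$$1-e^{-\epsilon^c(\delta)}=(1+o(1))\,G\big(\ln(G(1)/\delta)\big),$$
uniformly over all budget vectors with $\epsilon_{\max}\le\ln n-50\ln\ln n$ and all $0<\delta\le\epsilon_1/n$.

For $t$ small relative to $N$, the echo curve reduces to a variance formula.

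**Proposition 1 (Moderate Range).** For $\kappa$-regular randomizers, let
$$\mu=\sup_{h,g,g'}\frac{P_g(h)-P_{g'}(h)}{\big(\sum_{i\ge2}\inf_{g_i}\operatorname{Var}_{M_i(g_i)}h\big)^{1/2}},$$
where $h$ is bounded and not $\rho$-almost everywhere constant. If $\zeta=(\kappa^6t/N)^{1/4}$ is below a suitable absolute constant, then $G(t)=(1+O(\zeta))\,\mu\sqrt{2t}$.

*Discussion.* In this range $\mu\sqrt{2t}$ is the sharp replacement for the right side of (1). Its denominator is a personalized, worst-case analogue of the fixed-composition covariance of Shvets (2026).

**Theorem 2 (Closed-Form Bounds).** Consider APES with arbitrary budgets. Put $\tau=\ln(\epsilon_1/\delta)>0$ and assume $N\ge16(1+\epsilon_1)\tau$.

(a) With $r=\sqrt{2\tau/N}$ and $\sigma^2=2\epsilon_1\tanh(\epsilon_1/4)$,
$$e^{\epsilon^c(\delta)}-1\le\frac{r\sigma+r^2\epsilon_1/3}{1-r\sqrt{1+\epsilon_1}}\le4\,\epsilon_1\sqrt{\frac{\tau}{(1+\epsilon_1)N}}.$$

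(b) If also $\epsilon_1=\epsilon_{\max}$ and $\tau\ge\max\{25,\ln((1+\epsilon_1)N)\}$, then
$$e^{\epsilon^c(\delta)}-1\ge\frac{\epsilon_1}{384}\sqrt{\frac{\tau}{(1+\epsilon_1)N}}.$$

*Discussion.* (i) Part (a) applies the method of Balle et al. (2019) to the uniform component in Lemma 2. Part (b) shows that its order is optimal for every budget vector in the stated range.

(ii) Bound (1) is false in general. Take budgets $(b,1,\dots,1)$ with $b\ge1$, and $\delta=n^{-2}$. Then $N_E\ge(n-1)^2/(en)$, so (1) gives $O(\sqrt{\ln n/n})$ with a constant independent of $b$. For large $n$, part (b) gives $\Omega(\sqrt{b\ln n/n})$. These conflict for a large constant $b$. The average over $j$ in $N_E$ loses the budget of the user under attack.

(iii) Assigning the budgets secretly at random does not repair (1). Take $b=n^{10}$ and $g_2=\dots=g_n=0$. Some message exceeds $1-n^{-5}$ with probability at least $1/(2n)$ if $g_1=1$, and at most $n^{-4}$ if $g_1=0$.

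### 4.3 Privacy Amplification Analysis

Assume throughout this subsection that the randomizers are $\kappa$-regular and that
$$0<\beta\le\frac1{10\kappa},\qquad N\ge\beta^{-14}\ln n,\qquad L=\ln(1/\beta).\tag{2}$$
Define
$$\Gamma(t)=\sup\Big\{1-\frac{f(g')}{f(g)}:\ f(g)\ge e^{-t}\Big\},$$
where the supremum runs over all tests and all inputs. Both $\Gamma$ and $G$ are nondecreasing. We compare them in both directions, using the following properties of $G$.

**Lemma 3 (Echo Curve).** Let $t>0$ and $v=\min(1,\sqrt{t/N})$.

(a) If $\rho(a)=1$, then $\operatorname{Ent}_\rho(a)\le\kappa I(a)/N$ and $\rho(|a-1|)\le\sqrt{2\kappa I(a)/N}$. Every output law $Q$ satisfies $|Q(a)-1|\le\frac\kappa2\rho(|a-1|)$.

(b) $G(t)\ge\omega v/(2\kappa^2)$.

(c) For $x\ge0$, $G((1+x)t)\le(1+\kappa^2x)G(t)$. If $x\le1$ and $t\le N/(4\kappa^3)$, the factor can be replaced by $1+3x$.

The proof, which does not use (2), is in the Appendix. The next lemma is the core of the paper.

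**Lemma 4 (Every Test Pays the Echo Cost).** For $t_0>0$,
$$\Gamma(t_0)\le(1+2\kappa\beta)\,G(t_0+5L).$$

For identically distributed messages, conditioning on a symmetric event tilts all marginals equally, and superadditivity of relative entropy bounds the cost (Csiszár 1984). With different laws, the marginal tilts differ. We obtain a common tilt by revealing messages one at a time, in the spirit of the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012).

*Proof.* Fix a test $F$ and laws $Q_i=M_i(g_i)$ with densities $q_i$, for $i\ge2$. Suppose $f^*:=\sup_gf(g)\ge e^{-t_0}$. Put
$$t=t_0+5L,\qquad m=\lceil\beta^{-8}\ln n\rceil,\qquad\theta=\kappa m/N.$$
By (2), $m/N\le2\beta^6$ and $\theta\le\beta^5/5$.

**Step (i): select echoes.** Let $\mathbb P$ be the product law with $Z_1\sim\rho$ and $Z_i\sim Q_i$. Given the messages, toss an independent coin for each $i\ge2$, with heads probability $\theta\gamma_i/q_i(Z_i)$. Let $J$ consist of user 1 and the first $m$ users with heads, or all such users if there are fewer. Put $\ell=|J|$.

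Specifying $J$ imposes separate conditions on individual coins. So the messages remain independent given $J$. Those in $J$ have law $\rho$, and we call them $U_1=Z_1,U_2,\dots,U_\ell$. A user $i\notin J$ has a law $Q_i'$ that is either $Q_i$ or the normalization of $Q_i-\theta\gamma_i\rho$. Its density satisfies $q_i'\le2\kappa$.

Let $\alpha=\mathbb E_{\mathbb P}F$ and $\nu=F\,\mathbb P/\alpha$. Conditions (R1) and (R2) give
$$\beta e^{-t_0}\le f^*/\kappa\le\alpha\le\kappa f^*.\tag{3}$$

Given the messages, the coins have the same law under $\nu$ as under $\mathbb P$. The number $Y$ of heads has conditional mean at least $\theta N/\kappa=m$. Hence
$$\mathbb E_\nu\frac1{1+Y}=\int_0^1\mathbb E_\nu s^Y\,ds\le\int_0^1e^{-m(1-s)}ds\le\frac1m,
\qquad\text{so}\qquad \mathbb E_\nu\frac1\ell\le\frac2m.\tag{4}$$

Let $\mathcal F_k=\sigma(J,U_1,\dots,U_k)$. For $1\le k\le\ell$, define
$$a_k(z)=\frac{\mathbb E_{\mathbb P}[F\mid\mathcal F_{k-1},U_k=z]}{\mathbb E_{\mathbb P}[F\mid\mathcal F_{k-1}]},\qquad b_k=a_k+\beta.$$
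These conditional expectations are defined by integrating out the remaining independent messages. The denominator is positive $\nu$-almost surely. Thus $b_k$ is a tilt, and $a_k$ is the $\rho$-density of $U_k$ given $\mathcal F_{k-1}$ under $\nu$.

Write $\langle X_k\rangle=\mathbb E_\nu[\ell^{-1}\sum_{k\le\ell}X_k]$. Given $J$, the $U_k$ are exchangeable under $\nu$. Therefore
$$f(g)=\alpha\,\mathbb E_\nu\,p_g(U_1)=\alpha\,\langle P_g(a_k)\rangle.\tag{5}$$

**Step (ii): swap an echo with another message.** For $i\notin J$, let $\nu_i$ be the law of $Z_i$ given $\mathcal F_\ell$ under $\nu$. Put $d_i=\mathrm{KL}(\nu_i\|Q_i')$ and $T=-\ln\mathbb E_{\mathbb P}[F\mid\mathcal F_\ell]$.

Since $F\le1$, the joint conditional law of these messages has density at most $e^T$ with respect to $\bigotimes_{i\notin J}Q_i'$. Superadditivity of relative entropy gives $\sum_{i\notin J}d_i\le T$.

For $s\ge0$, we have $\nu(T>s)=\alpha^{-1}\mathbb E_{\mathbb P}[e^{-T}\mathbf 1_{T>s}]\le e^{-s}/\alpha$. By (3),
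$$\mathbb E_\nu(T-t)_+\le e^{-t}/\alpha\le\beta^4.\tag{6}$$

Given $\mathcal F_{k-1}$, the pair $(U_k,Z_i)$ has, under $\nu$, the density
$$K(w,z)=\frac{\mathbb E_{\mathbb P}[F\mid\mathcal F_{k-1},U_k=w,Z_i=z]}{\mathbb E_{\mathbb P}[F\mid\mathcal F_{k-1}]}$$
with respect to $\rho\otimes Q_i'$. Symmetry of $F$ gives $K(w,z)=K(z,w)$. Consequently
$$\int K(w,z)q_i'(w)\,\rho(dw)=\int K(z,w)\,Q_i'(dw)=a_k(z).$$
As an equality of measures, this is the *swapping identity*
$$a_kQ_i'=\mathbb E_\nu\big[q_i'(U_k)\,\nu_i\mid\mathcal F_{k-1}\big].$$

Put $s_{ik}=q_i'(U_k)/Q_i'(b_k)$. Then $0\le s_{ik}\le\bar s:=2\kappa/\beta$ and $\mathbb E_\nu[s_{ik}\mid\mathcal F_{k-1}]\le1$. The identity expresses the tilted law as a mixture:
$$(Q_i')^{b_k}=\mathbb E_\nu[s_{ik}\nu_i\mid\mathcal F_{k-1}]+\frac{\beta}{Q_i'(b_k)}\,Q_i'.$$
Convexity of relative entropy now gives
$$C_k:=\sum_{i\notin J}c_{Q_i'}(b_k)\le\mathbb E_\nu\Big[\sum_{i\notin J}s_{ik}d_i\ \Big|\ \mathcal F_{k-1}\Big].\tag{7}$$

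**Step (iii): average over the echoes.** The numbers $d_i$ in (7) do not depend on $k$, so only the weights need to be averaged. Let $X_k=(C_k/t-1)_+$ and $\chi_k=\mathbf 1_{X_k>0}$. Both are $\mathcal F_{k-1}$-measurable. Put
$$\bar\chi=\frac1\ell\sum_k\chi_k,\qquad W=\max_{i\notin J}\Big(\frac1\ell\sum_k\chi_k(s_{ik}-1)\Big)_+.$$

Given the past, each summand $\chi_k(s_{ik}-1)$ has nonpositive mean and lies in an interval of length $\bar s$. Hoeffding's lemma gives $\mathbb E_\nu[e^{uW}\mid J]\le n\,e^{u^2\bar s^2/(8\ell)}$ for $u>0$. By Jensen's inequality and the best choice of $u$,
$$\mathbb E_\nu[W\mid J]\le\bar s\sqrt{\ln n/(2\ell)}.$$
With (4), this yields $\mathbb E_\nu W\le\bar s\sqrt{\ln n/m}\le\bar s\beta^4$.

For each $i$, we have $\ell^{-1}\sum_k\chi_ks_{ik}\le\min(\bar\chi+W,\bar s)$. So (7) implies
$$t\langle X_k\rangle\le\mathbb E_\nu\big[T\min(\bar\chi+W,\bar s)-t\bar\chi\big]\le t\,\mathbb E_\nu W+\bar s\,\mathbb E_\nu(T-t)_+.$$
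Using (6) and $t\ge1$, we obtain
$$\langle X_k\rangle\le2\bar s\beta^4=4\kappa\beta^3.\tag{8}$$

**Step (iv): restore the original users.** By Lemma 1(a),
$$C_k':=\sum_{i\notin J}c_{Q_i}(b_k)\le\frac{C_k}{1-\theta},\qquad c_\rho(b_k)\le\frac{\kappa C_k'}{N-m}\le\frac{2\kappa C_k'}N.$$
Each user in $J\setminus\{1\}$ has $c_{Q_i}(b_k)\le\kappa\operatorname{Ent}_\rho(b_k)/\beta\le2\kappa c_\rho(b_k)/\beta$. Together these users contribute at most $4\kappa^2mC_k'/(\beta N)\le0.08\beta^3C_k'$. Hence
$$\sum_{i\ge2}c_{Q_i}(b_k)\le(1+\beta^3)(1+X_k)\,t\le(1+x_k)\,t,\qquad x_k:=\beta^3+2X_k.$$

Since $Q_i(b_k)\le2\kappa$, Lemma 1(b) gives $I(b_k+2\kappa x_k)\le t$. By the definition of $G$,
$$P_g(a_k)-P_{g'}(a_k)\le G(t)\big(P_g(a_k)+\beta+2\kappa x_k\big).$$
By (8) and (2), $\langle2\kappa x_k\rangle\le\beta$. Averaging with (5) and then using (3),
$$f(g)-f(g')\le G(t)\big(f(g)+2\beta\alpha\big)\le(1+2\kappa\beta)\,G(t)\,f^*.$$
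Take the supremum over $g$ and divide by $f^*$. Since $1-f(g')/f(g)\le1-f(g')/f^*$, the lemma follows. ∎

The reverse inequality uses a test that depends only on a sum of scores of the messages.

**Lemma 5 (The Echo Cost Is Attained).** If $t\ge4L^2$ and $x=\beta+L/\sqrt t$, then
$$\Gamma((1+13x)t)\ge(1-9\kappa^3\beta)\,G(t).$$

The Appendix proves Lemma 5 and derives Theorem 1 from Lemmas 3–5.

## 5 Numerical Evaluation

Our results change only the privacy accounting, so the model trained by APES is unaffected. Table 2 evaluates the closed-form expressions for $n=10^4$, $\delta=10^{-8}$, evenly spaced budgets, and the user with the largest budget.

| Budget range | $N$ | $\epsilon^c$ from (1) | $\epsilon^c$ from Theorem 2(a) |
|---|---|---|---|
| $[0.05,0.5]$ | 8700 | 0.095 | 0.025 |
| $[0.05,1]$ | 7660 | 0.20 | 0.055 |

*Table 2: Rounded central budgets for one coordinate.*

For the second setting, Liu et al. (2023) tabulate $0.057$, which is smaller than the value of their formula (1). Table 2 compares closed forms only, and numerical blanket accounting can give smaller values.

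## 6 Conclusion

For regular personalized randomizers, the echo curve determines worst-case central privacy after shuffling up to a factor $1+o(1)$. For APES, a closed-form bound attains the correct order and repairs the earlier dependence on the largest budget.

Two questions remain open. One is to reduce the population size required by Theorem 1. The other is to compute $G$ efficiently, since the optimization that defines it need not be convex.

## Appendix: Omitted Proofs

### Proof of Lemma 1

(a) The integrand defining $\operatorname{Ent}$ is nonnegative, so $\operatorname{Ent}$ is monotone and homogeneous in the measure. Combine this with $Q'(a)\le u'Q(a)$.

(b) The law $Q^{a+y}$ is a mixture of $Q^a$ and $Q$, with weight $Q(a)/(Q(a)+y)$ on $Q^a$. Apply convexity of relative entropy.

(c) Put $\tilde a=a/Q(a)$ and $\tilde b=\phi(a)/Q(\phi(a))$. Then
$$Q(\tilde a\ln\tilde a)\ge Q(\tilde a\ln\tilde b)\ge Q(\tilde b\ln\tilde b).$$
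The first inequality is nonnegativity of relative entropy. The second is Chebyshev's association inequality under $\tilde bQ$, since $\tilde a/\tilde b$ and $\ln\tilde b$ are both nondecreasing functions of $a$. ∎

### Proof of Lemma 2

For a budget $\epsilon$, let $A(g)=\int_0^1e^{-\epsilon|w-g|}dw$. The reciprocal of the density at $z$ is $\int_0^1e^{\epsilon(|z-g|-|w-g|)}dw$. The exponent lies between $\pm\epsilon|z-w|$. For uniform $w$, the variable $|z-w|$ is stochastically at most $w$. So the reciprocal lies between $(1-e^{-\epsilon})/\epsilon$ and $(e^\epsilon-1)/\epsilon$. This gives the stated range, (R1), and the first part of (R3).

For (R2), $A$ is concave and symmetric about $1/2$. Hence
$$\int_0^1p_g(z)\,dg\ge\frac{A(z)}{\max A}\ge\frac{A(0)}{A(1/2)}\ge\frac12.$$

For the rest of (R3), put $u=1/(4(1+\epsilon_{\max}))$ and $B=[1-u,1]$. On $B$,
$$p_1(z)-p_0(z)=\gamma_1e^{\epsilon_1z}\big(1-e^{-\epsilon_1(2z-1)}\big)\ge e^{-1/4}\gamma_1e^{\epsilon_1}\frac{1-e^{-\epsilon_1}}2\ge\frac{\epsilon_1}3.$$
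The density of $M_i(0)$ on $B$ is at most $e^{1/4}\gamma_i$. Therefore
$$P_1(B)-P_0(B)\ge\frac{\epsilon_1}{12(1+\epsilon_{\max})},\qquad\sum_{i\ge2}M_i(0)(B)\le\frac N{2(1+\epsilon_{\max})}.\tag{9}$$
This proves (R3). ∎

### Proof of Lemma 3

(a) Lemma 1(a) gives $c_{M_i(g)}(a)\ge(\gamma_i/\kappa)c_\rho(a)$. Summing over $i$ gives the first claim, and Pinsker's inequality gives the second. For the third, write $Q(a)-1=\rho((q-\kappa/2)(a-1))$, where $q$ is the density of $Q$.

(b) Take $B$ from (R3), $y=v/\kappa$ and $a=1+y\mathbf 1_B$. Relative entropy is at most the chi-square divergence, so $c_Q(a)\le y^2Q(B)$. Thus $I(a)\le y^2\kappa N\le t$, and $G(t)\ge y\omega/(\kappa(1+y))\ge\omega v/(2\kappa^2)$.

(c) Let $I(a)\le(1+x)t$ and $\rho(a)=1$. Suppose $Q(a)\le R$ for all output laws $Q$. Then $I(a+Rx)\le t$ by Lemma 1(b). With $P^*=\sup_gP_g(a)$, it follows that
$$1-\frac{P_{g'}(a)}{P^*}\le\Big(1+\frac{Rx}{P^*}\Big)G(t).$$
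In general we may take $R=\kappa$, and $P^*\ge1/\kappa$ by (R2). Under the additional hypotheses, (a) gives $|Q(a)-1|\le1/2$, so we may take $R=3/2$ and $P^*\ge1/2$. ∎

### Proof of Lemma 5

We use Cramér's change of measure, after a truncation. Note that $L\ge\ln20$, $\sqrt t\ge5$ and $x\le1$.

Let $I(a)\le t$ and $\rho(a)=1$. Choose $Q_i=M_i(g_i)$ with $\sum_{i\ge2}c_{Q_i}(a)\le t+1$. Fix $g,g'$ and put $\Delta=P_g-P_{g'}$. By (R2), restricting to $P_g(a)\ge1/(2\kappa)$ does not change the supremum defining $G$. Let $v=\min(1,\sqrt{t/N})$.

**Step (i): truncate the tilt.** Put
$$R=e^{2+\beta^4t},\qquad b=\min(a,R)+\beta,\qquad H=\beta^4t+3L.$$
Then $\beta\le b\le\beta e^H$. By Lemma 1(c), $\sum_{i\ge2}c_{Q_i}(b)\le t+1$.

On $\{a>R\}$ we have $a\ln a-a+1\ge(1+\beta^4t)a$. Lemma 3(a) therefore gives
$$\rho((a-R)_+)\le\frac{\kappa t}{N(1+\beta^4t)}\le\frac{\kappa v}{\beta^4\sqrt N}\le\beta v.$$
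For $t<N$, the middle inequality uses $1+\beta^4t\ge2\beta^2\sqrt t$. We conclude that
$$\Delta(b)\ge\Delta(a)-\beta\omega v.\tag{10}$$

**Step (ii): control the score.** Let $S=\sum_{i\ge2}\ln(b(Z_i)/Q_i(b))$. Let $\tilde{\mathbb P}=\bigotimes_{i\ge2}Q_i^b$, which has density $e^S$ with respect to $\bigotimes_{i\ge2} Q_i$.

For $s>0$ and $0<w\le e^H$,
$$w^{1+s}-1-(1+s)(w-1)\le s(1+s)e^{sH}(w\ln w-w+1).$$
Indeed, both sides and their first derivatives vanish at $w=1$, and their second derivatives are ordered. Apply this to $w=b/Q_i(b)$ and integrate against each $Q_i$. This gives
$$\ln\tilde{\mathbb E}e^{sS}\le s(1+s)e^{sH}(t+1).$$

Take $s=x/H\le x$, so that $(1+s)e^{sH}\le1+5x$. Define
$$h=(1+5x)(t+1)+2HL/x+H.$$
Markov's inequality gives $\tilde{\mathbb P}[S>h-H]\le\beta^2$.

Since $xt=\beta t+L\sqrt t$, we have $1+5x\le xt$, $2HL/x\le6xt$ and $H+2L\le xt$. Thus $h+2L\le(1+13x)t$.

**Step (iii): build the test.** Take
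$$F(z_1,\dots,z_n)=\min\Big\{1,\ e^{-h}\frac{\prod_{k=1}^nb(z_k)}{\prod_{i\ge2}Q_i(b)}\Big\},\qquad \psi(w)=\tilde{\mathbb E}(w-e^{h-S})_+.$$
By Step (ii), $\psi$ is nonnegative and $\beta^2$-Lipschitz on $[0,e^H]$, with $\psi(0)=0$. Changing measure gives
$$\mathbb E[F\mid Z_1=z]=e^{-h}\,\tilde{\mathbb E}\min\{e^{h-S},b(z)\}=e^{-h}\big(b(z)-\psi(b(z))\big).$$
In particular, $e^{-h-2L}\le f(g)\le e^{-h}(P_g(a)+\beta)$.

The measure $\Delta$ annihilates constants, and $|b-(1+\beta)|\le|a-1|$. Using Lemma 3(a) and $\rho(|a-1|)\le2$,
$$|\Delta(\psi(b))|\le\omega\beta^2\rho(|a-1|)\le2\sqrt\kappa\,\beta^2\omega v\le\beta\omega v.$$
Together with (10), this gives $f(g)-f(g')\ge e^{-h}(\Delta(a)-2\beta\omega v)$. Hence
$$\Gamma((1+13x)t)\ge\frac{\Delta(a)/P_g(a)-4\kappa\beta\omega v}{1+2\kappa\beta},$$
where the inequality is trivial if the numerator is negative. Take the supremum over $a,g,g'$. Lemma 3(b) bounds the resulting right side below by $(1-8\kappa^3\beta)G(t)/(1+2\kappa\beta)\ge(1-9\kappa^3\beta)G(t)$. ∎

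### Proof of Theorem 1

The hypotheses imply (2) and $L/\sqrt t\le\eta/300$. Put $x=\beta+L/\sqrt t\le1/60$. We first claim that
$$G((1+60x)t')\le(1+0.9\eta)\,G(t')\qquad\text{for }0<t'\le t.\tag{11}$$
If $t\le N/(4\kappa^3)$, Lemma 3(c) gives the factor $1+180x$. Otherwise $t\ge\beta^{-11}$, so $x\le2\beta$, and Lemma 3(c) gives the factor $1+120\kappa^2\beta$. Both factors are at most $1+0.9\eta$.

**Upper bound.** Let $t_+=t+L\sqrt t$. A test with $f(g)\ge e^{-t_+}$ satisfies $f(g')\ge(1-\Gamma(t_+))f(g)$.

Now suppose $f(g)=e^{-s}$ with $s>t_+$. Lemma 3(c) gives $G(u)\le\kappa^2uG(1)$ for $u\ge1$. By Lemma 4,
$$f(g)-f(g')\le2\kappa^2(s+5L)e^{-s}G(1)\le4\kappa^2t\,e^{-L\sqrt t}\,\delta\le\delta.$$
Here we used that $(s+5L)e^{-s}$ is decreasing, that $t_++5L\le2t$, and that $e^{L\sqrt t}\ge(10\kappa)^{\sqrt t}\ge4\kappa^2t$.

The two cases show that $1-e^{-\epsilon^c(\delta)}\le\Gamma(t_+)$. Since $t_++5L\le(1+2x)t$, Lemma 4 and (11) give
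$$\Gamma(t_+)\le(1+2\kappa\beta)(1+0.9\eta)G(t)\le(1+\eta)G(t).$$

**Lower bound.** Definition 1 implies $1-f(g')/f(g)\le1-e^{-\epsilon^c(\delta)}+\delta/f(g)$. Therefore
$$1-e^{-\epsilon^c(\delta)}\ge\Gamma((1-x)t)-G(1)e^{-xt}\ge\Gamma((1-x)t)-\beta G(t).$$

Apply Lemma 5 at $t_1=(1-30x)t\ge t/2$. Its parameter $\beta+L/\sqrt{t_1}$ is at most $2x$, and $(1+26x)t_1\le(1-x)t$. Also $t\le(1+60x)t_1$. With (11),
$$\Gamma((1-x)t)\ge(1-0.03\eta)\,G(t_1)\ge\frac{1-0.03\eta}{1+0.9\eta}\,G(t)\ge(1-0.93\eta)\,G(t).$$
Since $\beta\le0.07\eta$, the lower bound follows. ∎

### Proof of Corollary 1

Fix $\eta$. By Lemma 2, $\kappa=O(\ln n)$, so $\beta^{-14}\ln n=O_\eta(\ln^{43}n)$. On the other hand, $N\ge(n-1)e^{-\epsilon_{\max}}\ge\frac12\ln^{50}n$.

Lemma 3(b) gives $G(1)\ge\epsilon_1/(2\kappa^2\sqrt n)$. Hence $t\ge\frac12\ln n-O(\ln\ln n)$, while Theorem 1 requires only a lower bound of order $(\ln\ln n)^2$. Both hypotheses therefore hold once $n$ exceeds a threshold that depends only on $\eta$. ∎

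### Proof of Proposition 1

Here $v=\sqrt{t/N}$ and $\kappa^3v=\zeta^2$. If $b$ takes values in $[1-\zeta,1+\zeta]$, Taylor's theorem gives, uniformly in $Q$,
$$c_Q(b)=(1+O(\zeta))\operatorname{Var}_Q(b)/2.\tag{12}$$

For the upper bound, let $I(a)\le t$ and $\rho(a)=1$. Clip $a$ to $[1-\zeta,1+\zeta]$ and call the result $b$. Lemma 1(c) gives $I(b)\le t$. By (12),
$$P_g(b)-P_{g'}(b)\le(1+O(\zeta))\mu\sqrt{2t}.$$
Pointwise, $|a-b|\le3(a\ln a-a+1)/\zeta$. By Lemma 3(a) and (b), replacing $b$ by $a$ changes the left side by at most $3\omega\kappa v^2/\zeta\le6\zeta G(t)$. Lemma 3(a) also gives $P_g(a)\ge1-\zeta^2$. Taking the supremum and rearranging proves the upper bound.

For the lower bound, center and scale $h$ so that $\rho(h)=0$ and
$$\sum_{i\ge2}\inf_g\operatorname{Var}_{M_i(g)}h=2t(1-C\zeta),$$
where $C$ is a large absolute constant. By (R1), $\rho(h^2)\le2v^2$. Clip $1+h$ to $[1-\zeta,1+\zeta]$ and call the result $b$. Clipping does not increase variance, so $I(b)\le t$ by (12). It changes $P_g(h)-P_{g'}(h)$ by at most $2\omega v^2/\zeta\le2\zeta G(t)$. Since $P_g(b)\le1+\zeta$, the supremum over $h,g,g'$ gives
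$$(1+3\zeta)\,G(t)\ge\mu\sqrt{2t(1-C\zeta)}.\qquad∎$$

### Proof of Theorem 2

Put $k=1+\epsilon_1$.

**Part (a).** The family $P_g$ has monotone likelihood ratios. So the total variation distance between two members is the largest gap between their distribution functions, and these functions are ordered in $g$. The distance is therefore largest for $P_0$ and $P_1$, where it equals $\tanh(\epsilon_1/4)$. Since $|p_g-p_{g'}|\le\epsilon_1$, we get $\rho((p_g-p_{g'})^2)\le\sigma^2$.

Let $y$ be the middle expression in (a), and put $\varphi=p_g-(1+y)p_{g'}$. Then
$$\varphi\le\epsilon_1,\qquad\rho(\varphi)=-y,\qquad\rho(\varphi^2)\le V:=(\sigma+y\sqrt k)^2.$$

Each user $i\ge2$ can be simulated by drawing from $\rho$ with probability $\gamma_i$, and from a residual law otherwise. Reveal which users draw from residual laws, together with their messages. Given their number $\ell$, the remaining shuffled messages, including that of user 1, have density $\ell^{-1}\sum_jp_g(U_j)$ with respect to $\rho^{\otimes\ell}$. Thus, with independent $U_j\sim\rho$,
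$$f(g)-(1+y)f(g')\le\mathbb E\Big(\frac1\ell\sum_{j\le\ell}\varphi(U_j)\Big)_+\le\epsilon_1\Pr\Big[\sum_{j\le\ell}\varphi(U_j)>0\Big].$$

Take $s=y/(V+\epsilon_1y/3)$. Bernstein's moment bound gives
$$\rho(e^{s\varphi})\le1-sy+\frac{s^2V}{2(1-s\epsilon_1/3)}=1-\frac{y^2}{2(V+\epsilon_1y/3)}.$$
By definition, $y=r\sqrt V+r^2\epsilon_1/3$. Hence $y^2\ge r^2(V+\epsilon_1y/3)$, and so $\rho(e^{s\varphi})\le1-\tau/N$. The probability above is then at most $\prod_{i\ge2}(1-\gamma_i\tau/N)\le e^{-\tau}$. As $\epsilon_1e^{-\tau}=\delta$, the first inequality follows.

For the second, use $r\sqrt k\le8^{-1/2}$ and $\sigma^2\le\min(\epsilon_1^2/2,2\epsilon_1)\le2.5\,\epsilon_1^2/k$. These give $y\le3.72\,\epsilon_1\sqrt{\tau/(kN)}$.

**Part (b).** Set $g_2=\dots=g_n=0$. Let $X$ count the messages of these users in the set $B$ of (9). Put
$$\lambda=N/k\ge16\tau,\qquad d=P_1(B)-P_0(B),\qquad y=e^{\epsilon^c(\delta)}-1.$$
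By (9), $d\ge\epsilon_1/(12k)$ and $\operatorname{Var}X\le\mathbb EX\le\lambda/2$. It suffices to prove $y\ge(d/32)\sqrt{\tau/\lambda}$, so we may assume $y\le d/2$.

Let $T_j=\Pr[X\ge j]$. Apply Definition 1 to the event that at least $j+1$ of all $n$ messages lie in $B$. This gives $d(T_j-T_{j+1})\le yT_j+\delta$, and hence
$$T_{j+1}\ge e^{-2y/d}\,T_j-\delta/d\qquad\text{for every integer }j.$$

Let $j_0=\lfloor\mathbb EX-\sqrt\lambda\rfloor$ and $m=\lceil3\sqrt{\lambda\tau}\rceil\le4\sqrt{\lambda\tau}$. Chebyshev's inequality gives $T_{j_0}\ge1/2$. Also $j_0+m\ge\mathbb EX+\sqrt{\lambda\tau}$ and $\sqrt{\lambda\tau}\le\lambda/4$, so Bernstein's inequality gives $T_{j_0+m}\le e^{-\tau/2}$.

Since $kN\le e^\tau$, we have $m\delta/d\le48\sqrt{kN\tau}\,e^{-\tau}\le48\sqrt\tau\,e^{-\tau/2}$. Iterating the recursion $m$ times yields
$$e^{-2ym/d}\le2(1+48\sqrt\tau)\,e^{-\tau/2}\le e^{-\tau/4},$$
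where the last step uses $\tau\ge25$. Therefore $y\ge d\tau/(8m)\ge(d/32)\sqrt{\tau/\lambda}$. ∎
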